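# A short proof of the error expansion for regression with threshold data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is disturbed by independent noise with known distribution, and at equally spaced times one learns only whether the sum lies above a threshold. Müller (1999) estimated the signal by a transformed kernel estimator and found its asymptotic mean squared error and optimal bandwidths. We give a short, self-contained proof of her theorem. One deterministic inequality handles both the transformation and the truncation of the kernel estimator, and one bound for Riemann sums handles the kernel weights. We assume a compactly supported second order kernel of bounded variation and a twice continuously differentiable exceedance probability bounded away from 0 and 1. The transformation must have two derivatives bounded on the truncation interval, uniformly in time. The expansion is uniform over interior points, and the condition $nh^3\to\infty$ on the sample size $n$ and the bandwidth $h\to0$ is relaxed to $nh\to\infty$.

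*Keywords:* binary regression, delta method, mean squared error, threshold detector.

## 1 Introduction

A detector that responds only above a threshold is blind to a weak signal. Once noise is added, it responds from time to time, and does so more often where the signal is larger. That a suitable amount of noise can help in this way is called *stochastic resonance*, after Benzi et al. (1981). Greenwood et al. (1999) studied the resulting estimation problem for a constant signal, and Müller (1999) for a smooth signal of unknown shape. Vimalajeewa et al. (2025) have carried her method over to two thresholds and to wavelet coefficients.

Müller's estimator is built in three steps. The exceedance probability is estimated by a kernel smoother. Values too close to 0 or 1 are replaced by a constant. The result is then mapped back to the scale of the signal. Her main result, Theorem 3.3, gives the leading terms of the mean squared error at interior points and the bandwidths that minimize them. She proves it by expanding the loss function with a fourth order remainder, analyzing the first four moments of the smoother, and comparing the moments of the truncated and untruncated smoothers. We know of no other proof. Our numbering and comparisons refer to the version of August 1999.

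We regard the last two steps of the construction as a single function on the real line. This function has jumps, but its distance from its tangent at the true probability is everywhere at most a constant times the squared increment. The triangle inequality in $L^2$ then transfers the mean squared error of the smoother to the signal estimator. All that is needed in addition is a rough bound on one fourth moment.

The tools are classical. Approximating the moments of a function of a statistic is the delta method of Cramér (1946), Hurt (1976) and Oehlert (1992). Close to our argument are Pinelis and Molzon (2016), who use a quadratic bound on the linearization error for normal approximation, and O'Connell and Speiser (2026, Section S3.8), who bound a Taylor remainder in $L^4$ for a function of a Bernoulli mean. Both use the Taylor bound in a neighborhood and estimate separately the probability of leaving it. We let the quadratic term cover the outside of the neighborhood as well, a device familiar from the proof of Korovkin's (1953) theorem. The bias and variance formulas are standard (Eubank, 1988), as is the bound for Riemann sums (Pólya and Szegő, 1972, Part II). Our contribution is to combine these ideas into a shorter proof under a weaker bandwidth condition. The proof uses no result from these sources without deriving it.

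Section 2 introduces the estimator and the assumptions. Section 3 contains a lemma on the smoother, followed by the theorem and its proof. Section 4 compares the argument with the original one. The lemma is proved in the Appendix.

## 2 Model and Kernel Estimator

Let $a$ be the threshold, $s:[0,1]\to\mathbf R$ the signal, and $t_i=i/n$. For each $t\in[0,1]$ let $F_t$ be a known distribution function with a positive continuous density. We observe

$$X_i=\mathbf 1(s(t_i)+\epsilon_i>a),\qquad i=1,\dots,n,$$

where the $\epsilon_i$ are independent and $\epsilon_i$ has distribution function $F_{t_i}$.

The function $G_t(x)=1-F_t(a-x)$ is an increasing bijection from $\mathbf R$ onto $(0,1)$. Write $Q_t$ for its inverse and put $p(t)=G_t(s(t))$. The $X_i$ are then independent Bernoulli variables with means $p(t_i)$, and

$$Q_t(p(t))=s(t),\qquad Q_t'(p(t))=\frac1{G_t'(s(t))}.$$

We assume that there are constants $p_1,p_2\in(0,1)$ and $L<\infty$ such that, with $C=[p_1/2,\,1-p_2/2]$,

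$$p\text{ is twice continuously differentiable and }p_1\le p\le 1-p_2\text{ on }[0,1],\tag{1}$$

$$\text{each }Q_t\text{ is twice differentiable on }C,\text{ with }|Q_t'|\le L\text{ and }|Q_t''|\le L\text{ there}.\tag{2}$$

For a kernel $K$ write $\mu_2(K)=\int u^2K(u)\,du$ and $R(K)=\int K(u)^2du$. The kernel may take negative values. We assume that

$$\begin{gathered}K\text{ has bounded variation and vanishes outside }[-1,1],\\ \int K(u)\,du=1,\qquad\int uK(u)\,du=0,\qquad\mu_2(K)\ne0.\end{gathered}\tag{3}$$

For a bandwidth $h>0$ and $t\in[h,1-h]$, the Nadaraya–Watson smoother and Müller's signal estimator are

$$\hat p_h(t)=\frac{\sum_{i=1}^nK\big(\frac{t-t_i}h\big)X_i}{\sum_{i=1}^nK\big(\frac{t-t_i}h\big)},\qquad
\hat s_h(t)=\begin{cases}Q_t(\hat p_h(t))&\text{if }\hat p_h(t)\in C,\\ Q_t(1/2)&\text{otherwise.}\end{cases}$$

Note that $1/2\in C$.

Let us check that this setting includes hers. She assumes that $s$ is twice continuously differentiable with $-c\le s<a$, that $F_t$ is four times continuously differentiable, and that $1-F_t(a+c)\ge p_1$ and $F_t(0)\ge p_2$. Two of her conventions should be made explicit. Her positivity assumption on the noise is taken to mean a positive density, by which her formulas divide. The smoothness of $F_t(x)$ is taken jointly in $(t,x)$, which is how she uses it when she concludes that $p$ is smooth. Some regularity in $t$ is indispensable: for $N(0,\sigma_t^2)$ noise with a jump in $\sigma_t$, the function $p$ jumps too.

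Her conditions give (1) by the chain rule and the monotonicity of $F_t$. Since $G_t(x)$ is jointly continuous and strictly increasing in $x$, its inverse $Q_t(y)$ is jointly continuous. Hence so are

$$Q_t'(y)=\frac1{G_t'(Q_t(y))},\qquad Q_t''(y)=-\frac{G_t''(Q_t(y))}{G_t'(Q_t(y))^3}.$$

They are therefore bounded on the compact set $[0,1]\times C$, which gives (2). Finally, her second order kernels have support $[-1,1]$ and a bounded derivative, so they satisfy (3).

## 3 Mean Squared Error and Optimal Bandwidth

Fix a closed interval $T\subset(0,1)$. The local and global measures of error are

$$MSE(h,t)=E\big(\hat s_h(t)-s(t)\big)^2,\qquad MASE(h)=\frac1n\sum_{t_i\in T}MSE(h,t_i).$$

We abbreviate

$$D=\hat p_h(t)-p(t),\qquad r=\Big(\frac1{nh}+h^4\Big)^{1/2}.$$

All $O$ and $o$ terms are uniform in $t\in[h,1-h]$. The following lemma contains everything we need about the smoother.

**Lemma 3.1** *Assume (1) and (3), and let $h=h_n\to0$ and $nh\to\infty$. For large $n$, the denominator of $\hat p_h(t)$ is positive for all $t\in[h,1-h]$. Uniformly in these $t$,*

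$$E(D^2)=\frac1{nh}\,p(t)(1-p(t))R(K)+\frac{h^4}4\,p''(t)^2\mu_2(K)^2+o(r^2),\tag{4}$$

$$E(D^4)=O(r^4).\tag{5}$$

Since $h\to0$ and $nh^3\to\infty$ imply $nh\to\infty$, the next result contains Theorem 3.3 of Müller (1999).

**Theorem 3.2** *Assume (1)–(3), and let $h=h_n\to0$ and $nh\to\infty$. For large $n$ the mean squared error exists. Uniformly in $t\in[h,1-h]$ we have $MSE(h,t)=AMSE(h,t)+o(1/(nh)+h^4)$, where*

$$AMSE(h,t)=\frac1{G_t'(s(t))^2}\Big(\frac1{nh}\,p(t)(1-p(t))R(K)+\frac{h^4}4\,p''(t)^2\mu_2(K)^2\Big).\tag{6}$$

*Likewise $MASE(h)=AMASE(h)+o(1/(nh)+h^4)$, where*

$$AMASE(h)=\frac{R(K)}{n^2h}\sum_{t_i\in T}\frac{p(t_i)(1-p(t_i))}{G_{t_i}'(s(t_i))^2}+\frac{h^4\mu_2(K)^2}{4n}\sum_{t_i\in T}\frac{p''(t_i)^2}{G_{t_i}'(s(t_i))^2}.\tag{7}$$

*Whenever the denominators below are nonzero, the minimizers of (6) and (7) over $h>0$ are, respectively,*

$$h_{opt}(t)=n^{-1/5}\Big(\frac{R(K)\,p(t)(1-p(t))}{\mu_2(K)^2\,p''(t)^2}\Big)^{1/5},\tag{8}$$

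$$h_{opt}=n^{-1/5}\left(\frac{R(K)\sum_{t_i\in T}p(t_i)(1-p(t_i))/G_{t_i}'(s(t_i))^2}{\mu_2(K)^2\sum_{t_i\in T}p''(t_i)^2/G_{t_i}'(s(t_i))^2}\right)^{1/5}.\tag{9}$$

**Proof.** For large $n$ the estimator $\hat s_h(t)$ is defined and takes finitely many values, so its mean squared error exists. Put $b=Q_t'(p(t))\in(0,L]$ and $\delta=\min(p_1,p_2)/2<1/2$. We claim that, for every outcome of the observations,

$$|\hat s_h(t)-s(t)-bD|\le\frac L{\delta^2}\,D^2.\tag{10}$$

If $\hat p_h(t)\in C$, the left side is at most $LD^2/2$ by Taylor's theorem and (2). If $\hat p_h(t)\notin C$, then $|D|>\delta$ by (1), and the left side is at most

$$|Q_t(1/2)-Q_t(p(t))|+b|D|\le\frac L2+L|D|\le\Big(\frac1{2\delta^2}+\frac1\delta\Big)LD^2\le\frac L{\delta^2}\,D^2.$$

This proves (10). The triangle inequality in $L^2$ and (5) now give

$$\Big|\sqrt{MSE(h,t)}-b\sqrt{E(D^2)}\Big|\le\frac L{\delta^2}\sqrt{E(D^4)}=O(r^2).$$

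By (4) we have $b\sqrt{E(D^2)}=O(r)$, and therefore

$$MSE(h,t)=b^2E(D^2)+O(r^3).$$

Since $r\to0$ and $b=1/G_t'(s(t))$, the local expansion follows from (4). For large $n$ we have $T\subset[h,1-h]$. Summing the local expansion over the at most $n$ points $t_i\in T$ and dividing by $n$ gives the global one.

Both (6) and (7) have the form $\alpha/(nh)+\beta h^4/4$, where $\alpha$ and $\beta$ do not depend on $h$ and are positive in the cases considered. The derivative $(\beta h^5-\alpha/n)/h^2$ changes sign once, from negative to positive, at $h=(\alpha/(n\beta))^{1/5}$. This gives (8) and (9). □

The proof at the point $t$ uses (2) only for that $t$. Suppose that (1) and (3) hold, but that each $F_t$ is only known to be twice continuously differentiable in $x$. Then the bounds in (2) hold with a constant $L_t$ depending on $t$. The local expansion remains valid at every fixed $t\in(0,1)$, and it is uniform over any set of points of $[h,1-h]$ on which $L_t$ stays bounded.

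## 4 Comparison with the Original Proof

Inequality (10) replaces the fourth order expansion of the loss, the comparison of truncated and untruncated moments, and the estimate of the remainder. These are relations (16), (17) and (18) in Müller (1999). The analysis of third moments in her Lemmas 3.1 and 3.2 is no longer needed. No tail probability is estimated, and two derivatives of $Q_t$ suffice in place of four.

The weaker bandwidth condition comes from the treatment of the bias. Her passage from sums to integrals leaves an error $O(1/(nh^2))$, and $nh^3\to\infty$ makes the square of this error negligible against $1/(nh)$. In the Appendix we subtract $p(t)$ first and apply the Riemann sum bound only to fixed functions built from $K$. The corresponding error is then $O(1/n)$, which is always negligible.

The bound (5) is the only place where we go beyond second moments, and some step of this kind is unavoidable: the theorem fails if the observations are merely independent in triples. To see this, take $F_t=F$ smooth and a constant signal with $p\equiv1/2$. Let

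$$K=\tfrac12\mathbf 1_{[-1,1)},\qquad t=\tfrac12,\qquad n=2^{5j},\qquad h=\tfrac12n^{-1/5},\qquad j=1,2,\dots.$$

Then $\hat p_h(t)$ is the average of exactly $2^k$ observations, where $k=4j$. Label these by $v\in\{0,1\}^k$ and set

$$X_v=\eta_0+\eta_1v_1+\dots+\eta_kv_k\pmod 2,$$

where $\eta_0,\dots,\eta_k$ and all the remaining observations are independent fair bits. Any three distinct vectors $(1,v)$ are linearly independent modulo 2, so any three observations are independent fair bits.

The average $\hat p_h(t)$ equals $1/2$ unless $\eta_1=\dots=\eta_k=0$, in which case it equals 0 or 1. In either case $\hat s_h(t)=Q_t(1/2)=s(t)$. Thus $MSE(h,t)=0$, whereas $AMSE(h,t)$ is a fixed positive multiple of $r^2$. The expansion therefore cannot be deduced from the joint moments of the observations up to order three alone.

## 5 Appendix

**Proof of Lemma 3.1.** Let $t\in[h,1-h]$ and put $u_i=(t-i/n)/h$ for $i=0,\dots,n$. The intervals $[u_i,u_{i-1}]$, $i=1,\dots,n$, have length $1/(nh)$. They cover $[-1,1]$, because $u_0\ge1$ and $u_n\le-1$. If $f$ vanishes outside $[-1,1]$ and has total variation $V(f)<\infty$ on $\mathbf R$, it follows that

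$$\Big|\sum_{i=1}^nf(u_i)-nh\int f(u)\,du\Big|\le nh\sum_{i=1}^n\int_{u_i}^{u_{i-1}}|f(u_i)-f(u)|\,du\le V(f).\tag{11}$$

Taking $f=K$ gives $\sum_iK(u_i)=nh+O(1)$, which is positive for large $n$. Put $w_i=K(u_i)/\sum_jK(u_j)$. Taking $f=|K|$, $uK$, $u^2K$ and $K^2$ in (11) gives

$$\begin{aligned}&\sum_i|w_i|=O(1),&&\sum_iw_iu_i=O\Big(\frac1{nh}\Big),\\ &\sum_iw_iu_i^2=\mu_2(K)+o(1),\qquad&&\sum_iw_i^2=\frac{R(K)+o(1)}{nh}.\end{aligned}\tag{12}$$

Since the weights sum to one, $D=B+Z$ with

$$B=\sum_iw_i\big(p(t_i)-p(t)\big),\qquad Z=\sum_iw_i\xi_i,\qquad\xi_i=X_i-p(t_i).$$

Only indices with $|u_i|\le1$ contribute. Uniformly over these, by the uniform continuity of $p''$,

$$p(t_i)-p(t)=-hu_i\,p'(t)+\tfrac12h^2u_i^2\,p''(t)+o(h^2).$$

In particular $p(t_i)=p(t)+o(1)$. From (12) and independence we obtain

$$B=\tfrac12h^2p''(t)\mu_2(K)+O(1/n)+o(h^2),$$

$$E(Z^2)=\sum_iw_i^2\,p(t_i)(1-p(t_i))=\frac{p(t)(1-p(t))R(K)+o(1)}{nh}.$$

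We have $h^2\le r$ and $1/n\le hr^2$. Hence the leading term of $B$ is $O(r)$ and its two error terms are $o(r)$. Now (4) follows from $E(D^2)=B^2+E(Z^2)$.

Finally, the $\xi_i$ are independent, centered and bounded by 1 in absolute value, so

$$E(Z^4)=\sum_iw_i^4E(\xi_i^4)+3\sum_{i\ne j}w_i^2w_j^2E(\xi_i^2)E(\xi_j^2)\le3\Big(\sum_iw_i^2\Big)^2=O(r^4).$$

Thus $E(D^4)\le8B^4+8E(Z^4)=O(r^4)$, which is (5). □

## References

Benzi, R., Sutera, A. and Vulpiani, A. (1981). The mechanism of stochastic resonance. *J. Phys. A: Math. Gen.*, 14, L453–L457.

Cramér, H. (1946). *Mathematical Methods of Statistics.* Princeton University Press, Princeton.

Eubank, R.L. (1988). *Spline Smoothing and Nonparametric Regression.* Marcel Dekker, New York.

Greenwood, P.E., Ward, L.M. and Wefelmeyer, W. (1999). Statistical analysis of stochastic resonance in a simple setting. *Phys. Rev. E*, 60, 4687.

Hurt, J. (1976). Asymptotic expansions of functions of statistics. *Aplikace matematiky*, 21, 444–456.

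Korovkin, P.P. (1953). On convergence of linear positive operators in the space of continuous functions (in Russian). *Dokl. Akad. Nauk SSSR*, 90, 961–964.

Müller, U.U. (1999). Nonparametric regression for threshold data. Preprint, August 1999. Journal version: *Canad. J. Statist.*, 28 (2000), 301–310.

O'Connell, N.S. and Speiser, J.L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Oehlert, G.W. (1992). A note on the delta method. *Amer. Statist.*, 46, 27–29.

Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electron. J. Stat.*, 10, 1001–1063.

Pólya, G. and Szegő, G. (1972). *Problems and Theorems in Analysis I.* Springer, Berlin.

Vimalajeewa, D., Müller, U.U. and Vidakovic, B. (2025). A multiscale approach for enhancing weak signal detection. arXiv:2510.20828.
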